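# Sharp Finite-Sample Limits on Policy Loss from Randomized Trials and Target Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can be used to limit the loss that a decision policy causes for a new member of a different, target population. Ek and Zachariah (2023) proposed such a limit for the case where a model of the selection odds is wrong by at most a factor $\Gamma$. We show that its coverage can be arbitrarily close to zero, and we construct a replacement under the same assumptions. The new limit has coverage $1-\alpha$ at all sample sizes, with no bound on the weights and no knowledge of the sampling fraction. It is also asymptotically sharp for every distribution, which lowers the certified miscoverage odds by a factor of up to $\Gamma^4$. Under regularity conditions, validity costs nothing at the root-$n$ scale. When the nominal odds are unbounded, the accuracy of the earlier limit can be certified if and only if at least $1/\alpha-1$ target covariates are used for calibration.

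## 1 Introduction

Randomization removes confounding inside a trial, but it does not control who enters the trial. A policy that looks safe among volunteers may be less safe in the population where it is deployed, and the two groups may differ in factors that nobody recorded. For a new individual from the target population, how small a limit on the loss can be guaranteed with probability $1-\alpha$?

Ek and Zachariah (2023) study this problem when a fitted model of the selection odds is miscalibrated by at most a factor $\Gamma$. Their main result, Theorem 4.1, states that a certain weighted quantile of the trial losses is a valid limit. Target covariates enter that limit only through the fitted model, which has two consequences. First, the guarantee fails, because the trial may miss a group that is common in the target. Second, the limit stays loose in large samples, because it guards against populations that the target covariates rule out.

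We remove both defects by using the target covariates in the calibration itself. The resulting limit

- is valid at every sample size, for unbounded weights and any miscalibration up to degree $\Gamma$,
- is asymptotically sharp for every distribution, with no smoothness conditions or moment conditions,
- and, in regular cases, is root-$n$ normal and centred at the best possible limit.

We also find the exact number of target covariates needed to certify the accuracy of the earlier limit.

Section 2 defines validity and sharpness, and Section 3 discusses earlier work. Section 4 presents the method and its guarantees, and Section 5 quantifies the gain in two examples. Sections 6 and 7 discuss the results and their limitations. All proofs are in the supplementary material.

## 2 Problem Formulation

We use the setting of Ek and Zachariah (2023). An individual has covariates $X$ in a standard Borel space $\mathcal X$ and unmeasured factors $U$. An action $A$ from a finite set results in a loss $L\in(-\infty,L_{\max})$, where $L_{\max}\le\infty$. The trial ($S=1$) and the target under policy $\pi$ ($S=0$) have distributions

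$$p(X,U|S=1)\,p(A|X)\,p(L|X,U,A),\qquad p(X,U|S=0)\,p_\pi(A|X)\,p(L|X,U,A).$$

Only the two action distributions are known, and $p(a|x)>0$ whenever $p_\pi(a|x)>0$.

A model fitted on separate data gives nominal odds $o(x)=\widehat p(S=0|x)/\widehat p(S=1|x)\in(0,\infty)$, which we treat as fixed. The two distributions and $p(S)$ form an *admissible model* if, almost surely,

$$\frac1\Gamma\le\frac{p(S=0|X,U)}{p(S=1|X,U)}\Big/o(X)\le\Gamma. \tag{1}$$

Put $V=(X,A)$. Let $P$ and $Q$ be the trial and target laws of $(V,L)$, and write $Pf$ and $Qf$ for expectations. By Bayes' rule and averaging over $U$,

$$\frac{dQ}{dP}=c\,W\rho,\qquad W=o(X)\frac{p_\pi(A|X)}{p(A|X)},\qquad \frac1\Gamma\le\rho(V,L)\le\Gamma. \tag{2}$$

The weight $W$ is known, while $\rho$ and $c=p(S=1)/p(S=0)$ are not. Note that (2) implies $0<PW<\infty$.

We observe $m$ trial records $(V_i,L_i)$ and $n$ target covariates, all independent. Drawing an action from $\pi$ for each target covariate gives target records $V'_1,\dots,V'_n$. Fix $\alpha\in(0,1)$. A limit $\widehat\ell\in[-\infty,L_{\max}]$ is *externally valid* if the loss of a new target individual satisfies

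$$\boxed{\ \mathbb P\{L_{\rm new}\le\widehat\ell\}\ge1-\alpha\quad\text{in every admissible model.}\ } \tag{3}$$

To say how small a valid limit can be, call an admissible model *compatible* if it has the true $P$ and the true target law of $X$. Define

$$G(\ell)=\sup_{\text{compatible }Q'}Q'(L>\ell),\qquad \ell^*=\inf\{\ell:G(\ell)\le\alpha\}.$$

The data have the same law in all compatible models. Every valid limit therefore obeys

$$G(\ell)\,\mathbb P\{\widehat\ell\le\ell\}\le\alpha, \tag{4}$$

and cannot converge in probability to a value below $\ell^*$. We call a sequence of limits *sharp* if, in every admissible model and for every $\ell<L_{\max}$,

$$\mathbb P\{\widehat\ell\le\ell\}\to\begin{cases}1,&G(\ell)<\alpha,\\0,&G(\ell)>\alpha.\end{cases} \tag{5}$$

In each model, (5) gives $\widehat\ell\to\ell^*$ in probability for all but countably many $\alpha$. Our goal is a limit that satisfies both (3) and (5).

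## 3 Background Literature

Condition (1) is a version of the marginal sensitivity model of Tan (2006). The limit of Ek and Zachariah (2023) adapts the construction of Ek et al. (2023), which rests on weighted conformal prediction (Tibshirani et al., 2019) and its robust extensions (Jin et al., 2023; Yin et al., 2024). In the marginally valid conformal procedures, the threshold depends on the weight of the new individual, so they do not give one limit for the population.

Jin et al. (2023, Proposition 4.4) also derive the worst-case distribution function when the covariate shift is identified. They note that a tight lower bound on it would give a sharper procedure. Yin et al. (2024) tighten their intervals with covariate balancing constraints. Recent finite-sample results for known or clipped likelihood ratios (Pournaderi, 2026; Wang and Goel, 2026) concern covariate shift without unmeasured selection.

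Nie et al. (2021) showed that target covariates shorten sensitivity bounds for trials, and proved asymptotic coverage for average effects. Sharp bounds are known for means (Dorn and Guo, 2023; Asiaee et al., 2026). The closest result for quantiles is that of Wang (2026), who derives sharp envelopes for a transported distribution function. Inference there is asymptotic and assumes a bounded covariate density ratio. Mansouri (2026) gives finite-sample certificates around sharp tail-risk bounds for binary outcomes, given overlap and valid bounds on the nuisance errors. To our knowledge, no earlier limit satisfies both (3) and (5).

We borrow three ideas. The first is that any dual function gives a valid bound, while a well-estimated one gives a sharp bound (Dorn et al., 2025; Ji et al., 2023). The second is the added-point argument of conformal risk control (Angelopoulos et al., 2024). That argument requires the most conservative choice to meet the risk target on every sample, which fails for the signed dual functions that arise here. We close this gap with the third, the mean–variance inequality of Scarf (1958), applied so that the unknown $c$ cancels.

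## 4 Method

### 4.1 Failure of trial-only calibration

Ek and Zachariah (2023) split the trial into two parts, of sizes $m'$ and $m''$. On the first they compute $\overline w_\beta$, the $\lceil(m'+1)(1-\beta)\rceil$-th smallest value of $\Gamma W$. On the second they compute

$$\widehat F(\ell;w)=\frac{\sum_i\Gamma^{-1}W_i1\{L_i\le\ell\}}{\sum_i\Gamma^{-1}W_i1\{L_i\le\ell\}+\sum_i\Gamma W_i1\{L_i>\ell\}+w}. \tag{6}$$

Their limit is the smallest $\ell$ with $\widehat F(\ell;\overline w_\beta)\ge(1-\alpha)/(1-\beta)$ for some $\beta\in(0,\alpha)$.

**Proposition 4.1.** *For any $m',m''\ge2/\alpha$, the coverage of this limit can be arbitrarily close to zero, even with $\Gamma=1$, a binary covariate and any prescribed $c$.*

Their proof uses the claim that $\Gamma W_{\rm new}\le\overline w_\beta$ with probability at least $1-\beta$. This treats a target weight as exchangeable with trial weights.

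### 4.2 Miscoverage budgets

A *budget* is a bounded measurable function $g(V)$. It distributes the allowed miscoverage over individuals, and it may take values outside $[0,1]$. Put

$$Y_\ell=1\{L>\ell\},\qquad\varphi(u)=\max\{\Gamma u,u/\Gamma\},\qquad\Psi(\ell,g)=P[W\varphi(Y_\ell-g)].$$

Since $\rho u\le\varphi(u)$ for all $u$, (2) gives

$$Q(L>\ell)\le Qg+c\,\Psi(\ell,g). \tag{7}$$

Thus $\ell$ is safe if $Qg\le\alpha$ and $\Psi(\ell,g)\le0$. The first condition concerns only the target covariates and the second only the trial. Neither involves $c$.

These two conditions lose nothing. Let $p_\ell(V)=P(L>\ell|V)$, $\xi=(dQ_X/dP_X)/o$ and $I=\{\lambda:\lambda/\Gamma\le\xi\le\lambda\Gamma\text{ a.s.}\}$.

**Proposition 4.2.** *For every $\ell$,*

$$G(\ell)=\inf\{Qg:\Psi(\ell,g)\le0\}=\max_{\lambda\in I}P\Big[W\min\Big\{\lambda\Gamma p_\ell,\ \xi-\frac\lambda\Gamma(1-p_\ell)\Big\}\Big]. \tag{8}$$

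*There is a maximizer $c_\ell>0$ such that $Qg+c_\ell\Psi(\ell,g)\ge G(\ell)$ for all budgets $g$.*

For fixed $\lambda$, the last expression in (8) is the known envelope (Jin et al., 2023; Wang, 2026). Restricting the infimum to constant budgets gives

$$G^\circ(\ell)=\frac{\Gamma^2\bar p}{\Gamma^2\bar p+1-\bar p},\qquad\bar p=\frac{P[WY_\ell]}{PW}. \tag{9}$$

The function (6) estimates $1-G^\circ$. The earlier limit therefore aims at the quantile of $G^\circ$, which can be much larger than $\ell^*$.

### 4.3 Constructing the limit

The method takes a cutoff $t>0$ and a *budget family* $(g_s)_{s\in\mathbb R}$. By this we mean that $s\mapsto g_s(v)$ is continuous, nondecreasing and onto $\mathbb R$ for each $v$, and that $\sup g_s-\inf g_s\le R$ for all $s$, with $R$ known.

First, retain the $N$ target records with $W\le t$. If $N<(1-\alpha)(n+1)$, return $L_{\max}$. Otherwise, adjust the level to

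$$\alpha_N=1-(1-\alpha)\frac{n+1}{N+1}\in(0,\alpha]. \tag{10}$$

Second, set $\widehat g=g_{\widehat s}$, where $\widehat s$ is the largest solution of

$$\frac1N\sum_{j\text{ retained}}g_s(V'_j)=\alpha_N-\delta,\qquad\delta=\frac RN+\frac{R^2}{2\alpha_NN}. \tag{11}$$

Third, with $W^t=W1\{W\le t\}$, return

$$\widehat\ell=\inf\Big\{\ell<L_{\max}:\sum_{i=1}^mW_i^t\,\varphi\big(1\{L_i>\ell\}-\widehat g(V_i)\big)+\kappa\le0\Big\}, \tag{12}$$

where the infimum of the empty set is $L_{\max}$ and

$$\kappa=\Gamma t\Big(1-\inf\widehat g+\frac R4+\frac{R^2}{8\alpha_N}\Big).$$

**Theorem 4.3.** *Let the cutoff and the budget family be chosen independently of the $m+n$ calibration records. Then (12) satisfies (3) for all $m$, $n$, $\alpha$ and $\Gamma$.*

Any learning algorithm may supply the family, since a poor choice affects only tightness. The computation requires one scalar root search and one sort of the trial losses.

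*Remark 1:* The constant family $g_s\equiv s$ has $R=0$. The condition in (12) then reads $\widehat F(\ell;\Gamma t)\ge(1-\alpha)/(1-\beta)$, with weights $W^t$ and $\beta=(n-N)/(n+1)$. This special case repairs the earlier limit by measuring $\beta$ on the target sample.

### 4.4 Learning the budget

Set aside $k$ further *pilot* records from each population, where $k\le\min(m,n)$, and put $t=M=k^{1/10}$. Take nested finite partitions of the space of $V$ that generate its $\sigma$-field, with at most $M$ cells at stage $k$. A *step budget* is constant on each cell. Define

$$C_t(g)=Q\big[g1\{W\le t\}+1\{W>t\}\big],\qquad\Psi_t(\ell,g)=P[W^t\varphi(Y_\ell-g)].$$

Let $\widetilde C$ and $\widetilde\Psi$ be the corresponding pilot averages, and consider the linear program

$$\min\{\widetilde C(g):g\text{ a step budget},\ |g|\le M,\ \widetilde\Psi(\ell,g)\le0\}. \tag{13}$$

It has a minimizer with values in $\{0,1,\pm M\}$ on all cells except possibly one, the *free cell*. Indeed, the constraint is linear on each box with sides $[-M,0]$, $[0,1]$ or $[1,M]$. A vertex of such a box cut by one half-space has at most one coordinate that is not an endpoint. If no cell is exceptional, call the first cell free.

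Write $\chi(s)=\operatorname{sign}(s)(|s|-1)_+$.

> **Algorithm 1: A sharp limit for policy $\pi$**
>
> 1. Among $-\infty$ and the pilot losses, find the smallest $\widetilde\ell$ at which (13) is at most $\alpha-1/M$.
> 2. Let $\widetilde g$ be a minimizer of the above form at $\widetilde\ell$. If there is no such $\widetilde\ell$, let $\widetilde g=0$.
> 3. Set $g_s=\widetilde g+s$ on the free cell and $g_s=\widetilde g+\chi(s)$ elsewhere, with $R=\sup\widetilde g-\inf\widetilde g+1$.
> 4. Compute $\widehat\ell$ as in Section 4.3.

**Theorem 4.4.** *The limit of Algorithm 1 is externally valid at all sample sizes. As $k\to\infty$, it is sharp in the sense of (5).*

The pilot may be a vanishing fraction of the data.

*Remark 2:* Knowledge of $c$ can be used through a reduction. Map the loss range increasingly onto $(0,1)$. Add two artificial covariate values with loss $0$ and nominal odds $1/(\Gamma c)$ and $\Gamma/c$. In both samples, replace each record by these values with probability $1/4$ each. The new model is admissible, and the two values force $I=\{c\}$. Algorithm 1 at level $\alpha/2$ is then valid and sharp for the class of models with known $c$.

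### 4.5 The cost of validity

We first consider the cost in accuracy. Suppose that $W$ is bounded and that $m/n$ has a finite positive limit. Suppose also that, under $P$, the loss has a conditional density given $V$ near $\ell^*$ that is uniformly bounded and continuous at $\ell^*$. Denote its value at $\ell^*$ by $f(V)$, and assume $P[Wf]>0$. Put $c^*=c_{\ell^*}$. We treat two cases.

**(a) Finitely many strata.** The space $\mathcal X$ is finite. At $\ell^*$, the infimum in (8) has a unique minimizer $g^*$ on the support of $Q$, and $g^*$ takes a value outside $\{0,1\}$ there. The limit is that of Algorithm 1, with $k\to\infty$.

**(b) A continuous index.** At $\ell^*$, the infimum in (8) is attained by $g^*=1\{\zeta>0\}$, where

$$\zeta=c^*\{\Gamma p_{\ell^*}+(1-p_{\ell^*})/\Gamma\}-\xi.$$

Near zero, $\zeta(V)$ has a density under $Q$ that is bounded and bounded away from zero. Independent data give an estimate with $\sup|\widetilde\zeta-\zeta|=o_P(n^{-1/4})$. The limit uses $t=\sup W$, $R=1$ and

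$$g_s=\min\{1,n(\widetilde\zeta+s)_+\}+\chi(s).$$

**Theorem 4.5.** *In both cases $(\widehat\ell-\ell^*)/\sigma$ converges in law to $\mathcal N(0,1)$, where*

$$\sigma^2=\frac1{b^2}\Big\{\frac{\operatorname{Var}_P\psi^*}{m}+\frac{\operatorname{Var}_Qg^*}{(c^*)^2n}\Big\},$$

*with $\psi^*=W\varphi(Y_{\ell^*}-g^*)$ and $b=P[W\{\varphi(1-g^*)-\varphi(-g^*)\}f]$.*

The proof gives the same limit law for the uncorrected procedure with $\delta=\kappa=0$. The finite-sample guarantee thus adds neither bias nor variance at this scale. If the conditions above fail, Theorem 4.3 still applies.

We next consider the cost in target covariates.

**Theorem 4.6.** *Suppose $\sup_xo(x)=\infty$, as for a nonconstant logistic model on $\mathbb R^d$.*

1. *If $n=0$, every valid limit has $\mathbb P\{\widehat\ell<L_{\max}\}\le\alpha$, for every $m$ and every admissible model.*
2. *Fix $n$ and let $m\to\infty$. Consider the requirement that $\mathbb P\{\widehat\ell\le\ell\}\to1$ in every admissible model and for every $\ell$ with $G^\circ(\ell)<\alpha$. Valid limits that meet it exist if and only if $n\ge1/\alpha-1$.*

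Hence no trial-only correction of the earlier limit can be useful for such odds. At $\alpha=0.05$, nineteen target covariates suffice to certify its large-sample accuracy, and eighteen do not.

## 5 Numerical Illustrations

We compare the large-sample coverage levels $1-G^\circ(\ell)$ and $1-G(\ell)$ that the two methods certify for a given threshold $\ell$. All values are computed in closed form.

### 5.1 Two risk groups

Let the policy be deterministic and $\xi\equiv1$, so that the nominal odds describe the measured shift exactly. Two groups make up 10% and 90% of the target. In the trial, their losses under the policy exceed $\ell$ with probabilities $0.8$ and $0.01$. For $\Gamma\ge1.5$,

$$G^\circ(\ell)=\frac{0.089\,\Gamma^2}{0.089\,\Gamma^2+0.911},\qquad G(\ell)=0.1+\frac{0.9\,\Gamma^2-2}{\Gamma^2+99}.$$

To verify the second formula in (8), use budgets $1$ and $(\Gamma^2-20/9)/(\Gamma^2+99)$ for the two groups, and $\lambda=100\Gamma/(\Gamma^2+99)$.

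| $\Gamma$ | 1.5 | 2 | 3 |
|---|---|---|---|
| Earlier limit, $1-G^\circ$ | 82.0% | 71.9% | 53.2% |
| Algorithm 1, $1-G$ | 90.0% | 88.4% | 84.4% |

A claim of 80% coverage survives up to $\Gamma\approx1.60$ with the earlier limit and up to $\Gamma\approx3.86$ with the new one.

### 5.2 The largest possible gain

By (2), the odds of $G(\ell)$ are at least $\Gamma^{-2}\bar p/(1-\bar p)$. By (9), the odds of $G^\circ(\ell)$ equal $\Gamma^2\bar p/(1-\bar p)$. Their ratio is therefore at most $\Gamma^4$.

This factor is attained. Let $L=X$ be uniform on $(0,1)$ in the trial, and let $o$ be constant. Let the target density be proportional to $\Gamma$ below $\ell$ and to $1/\Gamma$ above it. Then $G(\ell)=Q(X>\ell)$, whose odds equal the lower bound. With $\Gamma=2$ and $\ell=9/13$, the certified coverage rises from 36% to 90%.

## 6 Discussion

Target covariates play two roles in calibration. A small number of them protects against groups that the trial has missed, and Theorem 4.6 gives that number exactly. A large number restricts the ways in which unmeasured selection can reweight the trial, and Theorem 4.4 shows that budgets exploit this restriction fully. By (4), the large-sample limit cannot be lowered further without stronger assumptions or other kinds of data.

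## 7 Broader Impact and Limitations

Tighter valid limits can keep a safe policy from being rejected because of slack in the analysis. The guarantee still depends on independent sampling and on (1), which the data cannot verify. As in the earlier work, coverage is averaged over the data and holds for each prespecified $\alpha$ and $\Gamma$. It is not a guarantee for each subgroup. Theorem 4.4 gives no uniform rate, and its partition-based learner may be slow in high dimensions. We have not evaluated the method on real data.

# Supplementary Material

## A Proofs

We write "whp" for "with probability tending to one". The function $\varphi$ is convex and increasing, with slopes in $[1/\Gamma,\Gamma]$. Hence $D(\gamma)=\varphi(1-\gamma)-\varphi(-\gamma)$ is Lipschitz and lies in $[1/\Gamma,\Gamma]$.

### A.1 Proof of Proposition 4.1

Let $p_\pi=p$, $X\in\{0,1\}$, $L=X$ and $L_{\max}>1$. Set $P(X=1)=\varepsilon$ and $Q(X=1)=1-\varepsilon$, and let $o$ be the true odds.

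With probability $(1-\varepsilon)^m$, all trial records have $X=0$ and hence equal weights. On this event, take $\beta=\alpha/2$. Since $\beta\ge1/(m'+1)$, the quantile $\overline w_\beta$ equals the common weight. Therefore

$$\widehat F(0;\overline w_\beta)=\frac{m''}{m''+1}\ge1-\frac\alpha2\ge\frac{1-\alpha}{1-\beta},$$

and the limit is at most $0$. The miscoverage is thus at least $(1-\varepsilon)^{m+1}$, which tends to one as $\varepsilon\to0$. ∎

### A.2 Proof of Proposition 4.2

Let $v$ be the infimum in (8), and let $G_\lambda$ be the expression being maximized. All compatible models give $V$ the same target law, with $Qg=P[W\xi g]$. Applying (7) to each of them gives $G(\ell)\le v$.

*We show $G_\lambda\le G(\ell)$ for $\lambda\in I$.* Choose a measurable $\tau(x)\in[0,1]$ with $\lambda\{\Gamma\tau+(1-\tau)/\Gamma\}=\xi$. In the trial, let $U$ be uniform on $(0,1)$ and independent of $V$. Let $L$ be the $U$-quantile of $P(L\in\cdot\,|V)$.

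Put $r(x,u)=\Gamma$ for $u>1-\tau(x)$ and $r(x,u)=1/\Gamma$ otherwise. Give the target law of $(X,U)$ the density $\lambda o r$ relative to the trial law, and set $p(S=1)/p(S=0)=\lambda$. The selection odds are $o\,r$, and the density ratio of $X$ is $o\,\xi$. The model is therefore compatible.

In this model $\{L>\ell\}=\{U>1-p_\ell\}$. The integral $\lambda\int_{1-p_\ell}^1r\,du$ equals $\lambda\Gamma p_\ell$ if $p_\ell\le\tau$, and $\xi-\lambda(1-p_\ell)/\Gamma$ otherwise. So the target probability of $\{L>\ell\}$ is at least $G_\lambda$.

*We show $v\le G_\lambda$ for some $\lambda\in I$.* The problem defining $v$ is convex, has finite value, and has the strictly feasible point $g\equiv2$. For such a problem, the Lagrange multiplier theorem (Luenberger, 1969, §8.3) gives $\lambda\ge0$ with

$$Qg+\lambda\Psi(\ell,g)\ge v\quad\text{for all budgets }g.$$

Let $B\subseteq\mathcal X$ be measurable and $K>0$. At $g=-K1_B$ and $g=1+K1_B$, the left side is affine in $K$, with respective slopes

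$$P[W1_B(\lambda\Gamma-\xi)]\quad\text{and}\quad P[W1_B(\xi-\lambda/\Gamma)].$$

Both slopes must be nonnegative for every $B$. Since $P[W|X]=o(X)>0$, this gives $\lambda\in I$, and in particular $\lambda>0$.

For $g$ with values in $[0,1]$,

$$Qg+\lambda\Psi(\ell,g)=P\Big[W\Big\{(1-g)\lambda\Gamma p_\ell+g\Big(\xi-\frac\lambda\Gamma(1-p_\ell)\Big)\Big\}\Big]. \tag{14}$$

Minimizing pointwise gives $v\le G_\lambda$. Hence $v=G_\lambda=G(\ell)$, and we take $c_\ell=\lambda$. ∎

### A.3 Proof of Theorem 4.3

Condition on the cutoff and the family. Let $q=Q(W\le t)$. If $q=0$, the method returns $L_{\max}$, so assume $q>0$ and put $Q_t=Q(\cdot\,|W\le t)$. We start with a form of Scarf's inequality.

**Lemma A.1.** *If $d>0$ and $\operatorname{Var}Z\le-4d\,\mathbb EZ$, then $\mathbb E\max\{Z,-d\}\le0$.*

*Proof.* Let $\mu=-\mathbb EZ\ge0$. Then $\mathbb E|Z+d|\le\{4d\mu+(d-\mu)^2\}^{1/2}=d+\mu$. Now use $2\max\{Z,-d\}=Z-d+|Z+d|$. ∎

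The next lemma handles the trial sample for a fixed budget.

**Lemma A.2.** *Fix $a\in(0,1)$ and a budget $g$ with $\sup g-\inf g\le R$ and $\inf g\le1$. Compute (12) with $g,a$ in place of $\widehat g,\alpha_N$. An independent loss $L_0$ drawn from $Q_t$ satisfies*

$$\mathbb P\{L_0>\widehat\ell\}\le\max\{Q_tg,a/2\}.$$

*Proof.* Let $z=\max\{Q_tg,a/2\}$ and $g'=g+z-Q_tg$, so that $g'\ge g$ and $Q_tg'=z$. Put $w=W^t\rho\in[0,\Gamma t]$, so that $dQ_t/dP=(c/q)w$. Add an independent trial record with index $m+1$, and define

$$h_i(\ell)=w_i\big(1\{L_i>\ell\}-g'(V_i)\big),\qquad H(\ell)=\sum_{i=1}^{m+1}h_i(\ell),\qquad d=\Gamma t\Big(\frac R4+\frac{R^2}{8a}\Big).$$

Each $h_i$ is nonincreasing and right-continuous on $[-\infty,L_{\max}]$. Let $\ell'=\inf\{\ell<L_{\max}:H(\ell)\le-d\}$, with value $L_{\max}$ if the set is empty. This is a symmetric function of the $m+1$ records.

For $i\le m$, $h_i(\ell)$ is at most the $i$th summand in (12). Also $h_{m+1}(\ell)\le\Gamma t(1-\inf g)=\kappa-d$. Hence $\ell'\le\widehat\ell$. A change of measure, monotonicity and exchangeability give, in turn,

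$$\frac qc\big(\mathbb P\{L_0>\widehat\ell\}-z\big)=\mathbb Eh_{m+1}(\widehat\ell)\le\mathbb Eh_{m+1}(\ell')=\frac{\mathbb EH(\ell')}{m+1}.$$

By right-continuity, $H(\ell')\le\max\{Z,-d\}$, where $Z=H(L_{\max})=-\sum_iw_ig'(V_i)$. It remains to show $\mathbb E\max\{Z,-d\}\le0$.

This is immediate if $g'\ge0$. Otherwise $a/2\le z\le\sup g'<R$, so $d>0$. We have $-\mathbb EZ=(m+1)(q/c)z$ and

$$\operatorname{Var}Z\le(m+1)P[w^2g'^2]\le(m+1)\frac qc\,\Gamma t\,Q_t[g'^2]\le(m+1)\frac qc\,\Gamma t\Big(z^2+\frac{R^2}4\Big).$$

The factor $(m+1)q/c$ cancels in the ratio:

$$\frac{\operatorname{Var}Z}{-4\,\mathbb EZ}\le\Gamma t\Big(\frac z4+\frac{R^2}{16z}\Big)\le d.$$

Lemma A.1 completes the proof. ∎

The third lemma handles the target sample.

**Lemma A.3.** *Fix $N\ge1$ and $a\in(0,1)$. Compute $\widehat g$ by (11), with $a$ in place of $\alpha_N$, from $N$ independent draws from $Q_t$. Then $\mathbb E\max\{Q_t\widehat g,a/2\}\le a$.*

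*Proof.* The case $R=0$ is immediate, so let $R>0$. Put $Z=Q_t\widehat g$ and $a'=a-\delta$.

Add an independent draw $V'_{N+1}$. Let $s'$ be the largest $s$ at which the mean of $g_s$ over all $N+1$ points equals $a'+R/(N+1)$. Since $\widehat g(V'_{N+1})\le a'+R$, we have $\widehat s\le s'$. By exchangeability,

$$\mathbb EZ=\mathbb E\,\widehat g(V'_{N+1})\le\mathbb E\,g_{s'}(V'_{N+1})=a'+\frac R{N+1}\le a-\frac{R^2}{2aN}.$$

The map $s\mapsto Q_tg_s$ is continuous, nondecreasing and onto $\mathbb R$. For $u>0$, choose $s_u$ with $Q_tg_{s_u}=a'+u$. If $Z>a'+u$, then $\widehat s>s_u$, so the sample mean of $g_{s_u}$ is at most $a'$. By Hoeffding's inequality, this has probability at most $e^{-2Nu^2/R^2}$. The same argument bounds $\mathbb P\{Z<a'-u\}$. Thus

$$\operatorname{Var}Z\le\mathbb E(Z-a')^2\le\int_0^\infty4ue^{-2Nu^2/R^2}du=\frac{R^2}N.$$

Apply Lemma A.1 to $Z-a$ with $d=a/2$. ∎

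We now combine the lemmas. Consider the $n$ target records together with the new individual. Condition on which of them have $W\le t$, and let $K$ be the number that do. These $K$ are independent draws from $Q_t$.

If $K<(1-\alpha)(n+1)$, then $N\le K$ forces $\widehat\ell=L_{\max}$, and the coverage is one.

Suppose instead that $K\ge(1-\alpha)(n+1)$ and that the new individual is among the $K$, so $N+1=K$. Either the method returns $L_{\max}$ in its first step, or Lemmas A.2 and A.3 bound the miscoverage by $\alpha_N$. Lemma A.2 applies because $\inf\widehat g\le\alpha_N<1$. In both cases the coverage is at least $(1-\alpha)(n+1)/K$.

Given only $K$, the new individual is among the $K$ with probability $K/(n+1)$. The coverage given $K$ is therefore always at least $1-\alpha$. ∎

### A.4 Proof of Theorem 4.4

Validity follows from Theorem 4.3, so we prove (5).

*Uniform errors.* The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function of $j$ independent draws has uniform error above $u$ with probability at most $2e^{-2ju^2}$ (Massart, 1990). Let $\nu_j$ be the empirical law of $j$ draws from a law $\nu$, let $B$ be an event, and let $T$ be a real variable. Applying the inequality conditionally on the number of draws in $B$ gives

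$$\mathbb E\sup_z\big|(\nu_j-\nu)(B\cap\{T>z\})\big|\le3\sqrt{\nu(B)/j}. \tag{15}$$

On a cell where $g=\gamma$, we have $\varphi(Y_\ell-g)=\varphi(-\gamma)+D(\gamma)Y_\ell$. Also $W^t=\int_0^t1\{W^t>u\}du$. Apply (15) for each cell and each $u$, then sum and integrate. The empirical versions of $C_t$ and $\Psi_t$ then have error

$$O_P(M^2t/\sqrt k)=O_P(M^{-2}), \tag{16}$$

uniformly over $\ell$ and over step budgets with $|g|\le4M$. This holds for both the pilot and the calibration samples.

Since $t\to\infty$, we have $N/n\to1$ and $\alpha_N\to\alpha$ in probability. In particular, whp the method does not stop in its first step. Since $R\le3M$, we get $\delta=O_P(M^2/n)$, $|\widehat g|\le4M$ whp, and $\kappa/m=O_P(M^3/m)$.

By (10) and (11), the empirical version of $C_t(\widehat g)$ equals $1-(N/n)(1-\alpha_N+\delta)=\alpha+O_P(M^2/n)$. Hence

$$C_t(\widehat g)=\alpha+O_P(M^{-2}). \tag{17}$$

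For $\ell<L_{\max}$, we have $\widehat\ell\le\ell$ exactly when the inequality in (12) holds at $\ell$. Its left side, divided by $m$, is $\Psi_t(\ell,\widehat g)+O_P(M^{-2})$.

*The case $G(\ell)>\alpha$.* Choose a compatible model, with constant $c'$, such that $Q'(L>\ell)>\alpha$. As in (7),

$$Q'(L>\ell)\le C_t(g)+c'\Psi_t(\ell,g)\quad\text{for all budgets }g.$$

By (17), $\Psi_t(\ell,\widehat g)$ exceeds a positive constant whp. So $\widehat\ell>\ell$ whp. The same inequality, applied to $\widetilde g$, shows that $\mathbb P\{\widetilde\ell\le\ell\}\to0$.

*The case $G(\ell)<\alpha$.* By Proposition 4.2, some budget has $Qg<\alpha$ and $\Psi(\ell,g)\le0$. Adding a small constant makes both inequalities strict. Both functionals are continuous in $L^1(Q)$ by (2). By martingale convergence, we may therefore take $g$ to be a step budget for a fixed partition.

Dominated convergence gives $C_t(g)\to Qg$ and $\Psi_t(\ell,g)\to\Psi(\ell,g)$. By (16), whp $\widetilde\ell$ exists and is at most $\ell$. On this event,

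$$C_t(\widetilde g)\le\alpha-1/M+O_P(M^{-2}),\qquad\Psi_t(\ell,\widetilde g)\le O_P(M^{-2}).$$

With (17), this gives $C_t(\widehat g)-C_t(\widetilde g)\ge1/(2M)$ whp. Since $\widetilde g=g_0$ and the family is monotone, it follows that $\widehat g\ge\widetilde g$ everywhere. The slope bound on $\varphi$ and (2) now give

$$\Psi_t(\ell,\widetilde g)-\Psi_t(\ell,\widehat g)\ge\frac{P[W^t(\widehat g-\widetilde g)]}{\Gamma}\ge\frac{C_t(\widehat g)-C_t(\widetilde g)}{c\,\Gamma^2}\ge\frac1{2c\,\Gamma^2M}.$$

This margin dominates the errors of order $M^{-2}$. So the inequality in (12) holds at $\ell$ whp. ∎

### A.5 Proof of Theorem 4.5

Let $P_m$ and $Q_n$ be the empirical laws of the calibration samples.

For $\ell<\ell'$, every compatible value of $Q'(\ell<L\le\ell')$ is within a factor $\Gamma^2$ of $P[W1\{\ell<L\le\ell'\}]/PW$, by (2). The same then holds for $G(\ell)-G(\ell')$. The density assumption therefore implies that $G(\ell^*)=\alpha$ and that $G$ crosses $\alpha$ strictly at $\ell^*$.

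By Proposition 4.2,

$$\Delta(g):=Qg+c^*\Psi(\ell^*,g)-\alpha\ge0\quad\text{for all budgets }g.$$

Since $Qg^*=\alpha$ and $\Psi(\ell^*,g^*)\le0$, we get $\Delta(g^*)=0$ and $P\psi^*=0$.

In large samples no record is trimmed, so $Q_n\widehat g=\alpha-\delta$. In both cases, $\delta$ and $\kappa/m$ are $o_P(n^{-1/2})$. We claim that

$$Q(\widehat g-g^*)^2=o_P(1),\qquad\Delta(\widehat g)=o_P(n^{-1/2}),\qquad(Q_n-Q)(\widehat g-g^*)=o_P(n^{-1/2}). \tag{18}$$

*Proof of (18) in case (a).* The cells are eventually single points. Points outside the support of $Q$ have $W=0$ or do not occur in the trial. We may thus view budgets as vectors indexed by that support.

Section A.4 shows that $\widetilde\ell\to\ell^*$ in probability. By (16), the convex function $\widetilde J(g)=\max\{\widetilde C(g)-\alpha,\widetilde\Psi(\widetilde\ell,g)\}$ converges in probability, uniformly on compact sets, to $J(g)=\max\{Qg-\alpha,\Psi(\ell^*,g)\}$.

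By uniqueness, $J(g^*)=0$ and $J>0$ elsewhere. Fix a sphere centred at $g^*$. Whp, $\widetilde J$ exceeds $\max\{0,\widetilde J(g^*)\}$ everywhere on it. Since $\widetilde J(\widetilde g)\le0$, convexity places $\widetilde g$ inside the sphere. So $\widetilde g\to g^*$ in probability.

Let $v_0$ satisfy $g^*(v_0)\notin\{0,1\}$. Whp, $v_0$ is the free cell. The other coordinates of $\widetilde g$ lie in $\{0,1,\pm M\}$ and converge, so whp they equal those of $g^*$.

For $|s|\le1$ we have $Q_ng_s=Q_n\widetilde g+sQ_n(v_0)$, and $Q_n\widetilde g\to\alpha$. Hence $\widehat s=o_P(1)$, and whp $\widehat g=g^*+e1_{v_0}$ with $e=o_P(1)$. The map $e\mapsto\Delta(g^*+e1_{v_0})$ is nonnegative, affine near zero, and zero at zero. It therefore vanishes near zero. All three parts of (18) follow.

*Proof of (18) in case (b).* Choose $\varepsilon=\varepsilon_n=o(n^{-1/4})$ such that $\varepsilon\sqrt n\to\infty$ and $\sup|\widetilde\zeta-\zeta|\le\varepsilon$ whp. On that event and for large $n$,

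$$g_{-3\varepsilon}\le1\{\zeta>\varepsilon\},\qquad g_{3\varepsilon}\ge1\{\zeta>-\varepsilon\}.$$

We have $Q(\zeta>0)=\alpha$. The lower bound on the density and Chebyshev's inequality give $Q_ng_{-3\varepsilon}<\alpha-\delta<Q_ng_{3\varepsilon}$ whp. Thus $|\widehat s|\le3\varepsilon$ whp.

Then $\widehat g\in[0,1]$, and $\widehat g=g^*$ outside $B=\{|\zeta|\le5\varepsilon\}$, where $Q(B)=O(\varepsilon)$. This gives the first part of (18). By (14) and (2),

$$\Delta(\widehat g)=P[W|\zeta||\widehat g-g^*|]=O(\varepsilon^2),$$

which gives the second. Finally, $1_B\widehat g$ is a mixture of indicators of the sets $B\cap\{\widetilde\zeta>z\}$, and $1_Bg^*$ is the indicator of $B\cap\{\zeta>0\}$. By (15), applied conditionally on $\widetilde\zeta$, the third quantity is $O_P(\sqrt{\varepsilon/n})$.

*Conclusion.* In case (a), $\psi^*$ has mean zero and is nonzero at $v_0$. In case (b), $\operatorname{Var}_Qg^*=\alpha(1-\alpha)$. So $\sigma$ has exact order $n^{-1/2}$. By (18),

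$$c^*\Psi(\ell^*,\widehat g)=\Delta(\widehat g)+\delta+(Q_n-Q)\widehat g=(Q_n-Q)g^*+o_P(\sigma).$$

Fix $h\in\mathbb R$ and put $\ell_h=\ell^*+h\sigma$. The density assumption and (18) give

$$\Psi(\ell_h,\widehat g)-\Psi(\ell^*,\widehat g)=P[WD(\widehat g)(p_{\ell_h}-p_{\ell^*})]=-hb\sigma+o_P(\sigma).$$

Moreover, the $L^2(P)$ distance between $W\varphi(Y_{\ell_h}-\widehat g)$ and $\psi^*$ is $o_P(1)$, and $\widehat g$ is independent of the trial calibration sample. By Chebyshev's inequality conditionally on $\widehat g$, the left side of the inequality in (12) at $\ell_h$, divided by $m$, equals

$$P_m\psi^*+(Q_n-Q)g^*/c^*-hb\sigma+o_P(\sigma).$$

The first two terms are independent centred averages with total variance $b^2\sigma^2$. By the central limit theorem, $\mathbb P\{\widehat\ell\le\ell_h\}$ tends to the standard normal distribution function at $h$. ∎

### A.6 Proof of Theorem 4.6

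Fix a valid limit, an admissible model, $\ell<L_{\max}$ and $\theta\in(0,1)$. We first show that

$$(1-\theta)^n\{\theta+(1-\theta)Q(L>\ell)\}\,\mathbb P\{\widehat\ell\le\ell\}\le\alpha. \tag{19}$$

Add a new group with covariate $x$, a new value of $U$, and a fixed loss in $(\ell,L_{\max})$. Give it mass $\theta$ in the target and mass $\varepsilon$ in the trial, where

$$\frac\varepsilon{1-\varepsilon}=\frac\theta{c(1-\theta)\,o(x)}.$$

Replace $c$ by $c(1-\theta)/(1-\varepsilon)$. The selection odds of the original individuals are unchanged, and those of the new group equal $o(x)$. The new model is therefore admissible.

With probability $(1-\varepsilon)^m(1-\theta)^n$, neither sample contains a member of the new group. Given this event, the data have their original law. Validity in the new model gives (19) with an extra factor $(1-\varepsilon)^m$ on the left. Letting $o(x)\to\infty$ sends $\varepsilon$ to zero and proves (19).

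*Part 1.* Put $n=0$ in (19). Let $\theta\uparrow1$ and then $\ell\uparrow L_{\max}$.

*Part 2, necessity.* Let $X$ be constant, let $U$ be uniform on $(0,1)$ in the trial, and let $L$ be a continuous, strictly increasing function of $U$. Let the ratio in (1) be $\Gamma$ on $\{L>\ell_0\}$ and $1/\Gamma$ elsewhere. Choose $\ell_0$ so that $Q(L>\ell_0)=\alpha$.

Then $G^\circ(\ell_0)=\alpha$, and $G^\circ(\ell)<\alpha$ for $\ell>\ell_0$. In (19), let $m\to\infty$ and then $\ell\downarrow\ell_0$. This gives

$$(1-\theta)^n\{\alpha+(1-\alpha)\theta\}\le\alpha\quad\text{for all }\theta\in(0,1).$$

The two sides agree at $\theta=0$, so the derivative of the left side there, $1-\alpha-n\alpha$, is nonpositive. That is, $n\ge1/\alpha-1$.

*Part 2, sufficiency.* Use the constant family with $t=\sqrt m$, which is valid by Theorem 4.3. Whp $N=n$. Since $n\ge(1-\alpha)(n+1)$, the method then does not stop in its first step, and $\widehat g\equiv\alpha$. Because $PW<\infty$ and $\kappa/m\to0$, the left side of the inequality in (12), divided by $m$, converges in probability to $\Psi(\ell,\alpha)$. By (9), this is negative whenever $G^\circ(\ell)<\alpha$. ∎
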